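# MINIMAX BOUNDS FOR BOUNDARY DECONVOLUTION UNDER UNKNOWN PARTIAL CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f_X$ on $[0,\infty)$ with $k$ bounded derivatives is to be estimated from a sample in which an unmarked proportion $p$ of the values carries an additive error. Zhang and Karunamuni (2000) stated that the error-free rate holds at the boundary when $p$ and the error law are known. We study how much of this knowledge can be given up. Of the error we assume only that its characteristic function is bounded in modulus by $B\exp(-|\sigma t|^\beta)$, with $\beta$ and $\sigma$ given and $B$ a large constant. If $p$ is known, the error-free rate survives in a boundary region whose width is of order $(\log n)^{1-1/\beta}$, and we find the exact exponent of the minimax risk at every point on that scale. If $p$ is unknown but bounded away from one, and $P(X>x)\le B\exp(-\lambda x^\alpha)$, then the risk at the endpoint depends on the far tail. The error-free rate is attained when $1/\alpha+1/\beta<1$. No polynomial rate is possible when $1/\alpha+1/\beta>1$: we find the exact asymptotics of the logarithm of the risk for $\beta\ge1$, and show that identifiability fails for $\beta<1$. On the critical line we give bounds on the exponent which agree to first order for small $\lambda\sigma^\alpha$. For bounded support and $\beta=1$ we find the exponent exactly.

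*Key words and phrases*: Deconvolution, boundary effects, partial contamination, unknown error distribution, minimax lower bound.

## 1. Introduction

Supersmooth measurement errors usually reduce density estimation to logarithmic rates of convergence (Carroll and Hall (1988), Fan (1991)). Matters improve when only some of the measurements are in error. In that model one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$. The error is independent of $X$, equals zero with probability $q=1-p$, and is otherwise drawn from a density $g$. The observer does not know which values are exact. Thus

$$f_Y=qf_X+v,\qquad v=p\,f_X*g. \tag{1.1}$$

If $f_X$ has $k$ bounded derivatives and $0\le l<k$, the minimax mean squared error (MSE) for $f_X^{(l)}(x)$ from exact data is of order $n^{-r}$, where

$$r=\frac{2(k-l)}{2k+1}.$$

We call this the error-free rate.

Model (1.1) has been studied on the whole line or space by Hesse (1995), Yuan and Chen (2002) and Lepski and Willer (2017, 2019), among others. The last authors obtain the rates of direct observation under mild conditions on $g$. Zhang and Karunamuni (2000) considered densities on $[0,\infty)$. In their Remark 5 they state the error-free rate at boundary points, for supersmooth $g$ whose characteristic function has nonnegative real part.

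All of this work takes $p$ and $g$ as known. On the whole line some such information is needed even for identifiability, since in $Y=Z+\epsilon_1+\epsilon_2$ either $\epsilon_i$ may be counted as part of $X$; see also Liu and Gao (2019) on the cost of unknown contamination. Methods for unknown errors use, for example, a sample of errors (Johannes (2009)), a known error shape (Butucea and Matias (2005)), knowledge of the characteristic function near zero (Meister (2007)), symmetry (Delaigle and Hall (2016)), or independent error coordinates (Gassiat *et al.* (2022)). Closest to our setting are Schwarz and Van Bellegem (2010) and Kneip *et al.* (2015), where a restriction on the support of $X$ identifies the variance of a normal error.

The application behind Zhang and Karunamuni (2000) is line transect sampling, where animal abundance is proportional to $f_X(0)$. There one rarely knows how many distances were misjudged, or in what way. We therefore ask how far their statement extends when $g$ is only known to satisfy a supersmooth bound of order $\beta$. The boundary now becomes a source of information. Every negative observation is contaminated, so $v$ is seen alone on $(-\infty,0)$, and its smoothness allows it to be extrapolated some distance to the right. Our lower bounds show that no estimator reaches further.

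For known $p$, this gives the exact exponent of the minimax MSE at all points $x$ of order $(\log n)^{1-1/\beta}$. For unknown $p$, the jump of $f_Y$ at zero gives only the product $qf_X(0)$, and $q$ must be recovered as the total mass of $qf_X$. If $P(X>x)\le B\exp(-\lambda x^\alpha)$ and $p$ is bounded away from one, the minimax MSE at the endpoint is as follows.

| Case | Minimax MSE |
|---|---|
| $1/\alpha+1/\beta<1$ | of order $n^{-r}$ |
| $1/\alpha+1/\beta=1$ | polynomial; of order $n^{-r}$ for large $\lambda\sigma^\alpha$, slower for small $\lambda\sigma^\alpha$ |
| $1/\alpha+1/\beta>1$, $\beta\ge1$ | $\exp\{-(2\lambda+o(1))d_n^\alpha\}$ |
| $\beta<1$ | bounded away from zero |

Here $\sigma$ is the scale in the bound on the error, and

$$d_n=\frac{2\beta\sigma}{\pi(\beta-1)}\Big(\frac{\log n}{2}\Big)^{1-1/\beta}\quad(\beta>1),\qquad d_n=\frac{2\sigma}{\pi}\log\log n\quad(\beta=1). \tag{1.2}$$

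The analytic tools are classical. The extrapolation is Wiener's (1949) prediction by spectral factorization. Related stability estimates for analytic continuation are given by Batenkov *et al.* (2019) and, for a strip, by Trefethen (2020). The line $1/\alpha+1/\beta=1$ is that of the uncertainty principles of Hardy (1933) and Morgan (1934). To our knowledge, the minimax results for (1.1) with unknown $g$ are new.

Section 2 defines the estimator. Section 3 develops the lower bound construction and treats known $p$. Section 4 treats unknown $p$, and Section 5 the special case of bounded support. Section 6 gives examples.

## 2. The estimator

Write $\phi_u(t)=\int e^{itx}u(x)dx$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Fix integers $0\le l<k$ and positive numbers $\beta,\sigma,B$.

ASSUMPTION 1. $f_X$ belongs to the class $\mathcal F$ of densities which vanish on $(-\infty,0)$, are $C^k$ on $[0,\infty)$, and satisfy $|f_X^{(j)}|\le B$ there for $0\le j\le k$.

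ASSUMPTION 2. $g$ belongs to the class $\mathcal G$ of densities with $|\phi_g(t)|\le B\exp(-|\sigma t|^\beta)$ for all $t$.

No symmetry or moment condition is placed on $g$, and $\phi_g$ may have zeros. In all lower bounds, $B$ is assumed to exceed a constant that depends only on the other fixed parameters of the model. The letter $C$ denotes constants that do not depend on $n$ or on the unknown quantities.

Put

$$L=\tfrac12\log n,\qquad T=L^{1/\beta}/\sigma,\qquad \ell_n=L/T=\sigma L^{1-1/\beta}.$$

For $s>0$ and $c\ge0$ define

$$\Phi(s)=\frac1\pi\int\frac{s\min(|t|^\beta,1)}{s^2+t^2}dt=\frac{2\beta}{\pi}\int_0^1t^{\beta-1}\arctan\frac st\,dt,\qquad \omega(c)=\sup_{s>0}\{\Phi(s)-cs\}. \tag{2.1}$$

The function $\Phi$ increases from 0 to 1. Its derivative $(2\beta/\pi)\int_0^1t^\beta(t^2+s^2)^{-1}dt$ decreases strictly from $c_\beta$ to 0, where

$$c_\beta=\frac{2\beta}{\pi(\beta-1)}\quad(\beta>1),\qquad c_\beta=\infty\quad(\beta\le1).$$

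Hence $\omega$ is continuous and nonincreasing, $\omega(0)=1$, and $\omega(c)>0$ exactly when $c<c_\beta$. For $\beta>1$ we have $d_n=c_\beta\ell_n$. For $\beta=1$,

$$\Phi(s)=\frac2\pi\arctan s+\frac s\pi\log(1+s^{-2}),\qquad \omega(c)=\frac2\pi\arcsin e^{-\pi c/2}. \tag{2.2}$$

On the upper half-plane consider the outer function

$$M(z)=n^{-1/2}\exp\Big\{\frac1{\pi i}\int_{-T}^T\frac{L-|\sigma t|^\beta}{t-z}dt\Big\}.$$

Since $\log|M|$ is the Poisson integral of $-\min(|\sigma t|^\beta,L)$, both $M$ and $1/M$ are bounded, and the boundary values satisfy

$$|M(t)|=\max\{\exp(-|\sigma t|^\beta),\,n^{-1/2}\}. \tag{2.3}$$

Also $M(-\bar z)=\overline{M(z)}$. A convolution of two nonnegative symmetric unimodal functions is largest at zero, so

$$|M(t+isT)|\le M(isT)=e^{-L\Phi(s)},\qquad t\in\mathbb R,\ s>0. \tag{2.4}$$

Define the operator $\mathcal M$ on real $L^2(\mathbb R)$ by $\phi_{\mathcal Mu}=M\phi_u$. By the Paley–Wiener theorem, $\mathcal M$ and $\mathcal M^{-1}$ map $L^2[0,\infty)$ into itself. Their adjoints therefore map $L^2(-\infty,0]$ into itself. For $J\in L^2[0,\infty)$ set

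$$\mathcal EJ=(\mathcal M^*)^{-1}\big[1_{[0,\infty)}\mathcal M^*J\big]=J-(\mathcal M^*)^{-1}\big[1_{(-\infty,0)}\mathcal M^*J\big].$$

Thus $\mathcal EJ=J$ on $[0,\infty)$. Its values on the negative half-line will make it nearly orthogonal to every possible $v$.

Fix $0<\eta\le1/(2k+1)$ and an integer $N\ge k$ with $(N-l)\eta\ge1/2$. Let $K$ be a bounded function supported on $[0,1]$ with $\int u^jK(u)du=l!\,1(j=l)$ for $0\le j<N$. For $x\ge0$ write $J_h(y)=h^{-l-1}K((y-x)/h)$. With $h=n^{-1/(2k+1)}$ and $h_1=n^{-\eta}$, we estimate $qf_X^{(l)}(x)$ by

$$\hat u_n(x)=\frac1n\sum_{j=1}^n\big\{J_h(Y_j)+1(Y_j<0)\,\mathcal EJ_{h_1}(Y_j)\big\}. \tag{2.5}$$

This is a one-sided kernel estimator with a correction computed from the negative observations. It uses $\beta$ and $\sigma$, but neither $p$ nor $g$.

*Remark* 1. We do not use the boundary correction of Zhang and Karunamuni (2000), or their theorems. Their expansion (2.1) for derivatives omits the terms produced by the jump of $f_X$ at zero; for the first derivative the missing term is $h^{-1}f_X(0)K(x/h)$. Theorem 1 below includes the boundary rate stated in their Remark 5.

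## 3. Asymptotic results

We need four lemmas. The first bounds the risk of (2.5). The other three construct pairs of models that cannot be told apart.

LEMMA 1. *Let Assumptions 1 and 2 hold.*

(i) *For real $Q\in L^2(\mathbb R)$, $\ (\int Qv)^2+n^{-1}EQ(Y)^2\le C\|\mathcal M^*Q\|^2$.*

(ii) *If $J$ is supported on $[0,y]$, then $\|\mathcal M^*\mathcal EJ\|^2\le n^{-\omega(y/\ell_n)}\|J\|^2$.*

(iii) *Uniformly in $x\ge0$,*

$$E|\hat u_n(x)-qf_X^{(l)}(x)|^2\le C\big\{n^{-r}+n^{(2l+1)\eta-\omega((x+h_1)/\ell_n)}\big\}. \tag{3.1}$$

PROOF. (i) By (2.3), $\|\mathcal M^{-1}v\|\le B\|f_X\|\le B^{3/2}$, and $|\int Qv|\le\|\mathcal M^*Q\|\,\|\mathcal M^{-1}v\|$. Since $f_Y\le B$, we also have $EQ(Y)^2\le B\|Q\|^2\le Bn\|\mathcal M^*Q\|^2$.

(ii) Let $u\in L^2[0,\infty)$. Parseval's identity on the line $\operatorname{Im}z=sT$ and (2.4) give $\|e^{-sT\cdot}\mathcal Mu\|\le e^{-L\Phi(s)}\|u\|$. Hence

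$$\|1_{[0,y]}\mathcal Mu\|\le \exp\{-L(\Phi(s)-sy/\ell_n)\}\|u\|.$$

Optimize over $s$ and take adjoints.

(iii) The expectation of (2.5) is

$$q\int J_hf_X+\int(J_h-J_{h_1})v+\int(\mathcal EJ_{h_1})v .$$

By Taylor's formula the first term is $qf_X^{(l)}(x)+O(h^{k-l})$. Assumption 2 gives $|v^{(N)}|\le C$, so the second term is $O(h_1^{N-l})=O(n^{-1/2})$. The variance contributed by $J_h$ is $O(n^{-1}h^{-2l-1})=O(n^{-r})$. The square of the third term and the remaining variance are bounded by (i) and (ii), because $\|J_{h_1}\|^2=Cn^{(2l+1)\eta}$. This completes the proof of Lemma 1.

For the lower bounds let $W(y)=(1+y^2)^{-1}$ and

$$\|u\|_W=\sup|u|/W,\qquad \|u\|_*=\|u\|_W+\|u'\|_W.$$

Since $W*W\le2\pi W$, we have $\|u_1*u_2\|_W\le2\pi\|u_1\|_W\|u_2\|_W$.

Fix a density $f_*$ which is infinitely differentiable and nonincreasing on $[0,\infty)$, positive exactly on $[0,b)$, and proportional to $e^{-x}$ near zero. Until Section 5 we take $b=1$. Call a triple $(\rho_0,\rho,\tilde\rho)$ of real $C^k$ functions on $\mathbb R$ *$\tau$-admissible* if:

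(a) $\rho_0$ and $\rho$ vanish on $(-\infty,0]$, and both $f_*+\rho_0$ and $f_*+\rho_0+\rho$ are nonnegative;

(b) $\|\rho_0\|_*\le\tau$, $\|\rho\|_*\le\tau$, and the derivatives of $\rho_0$ and $\rho$ up to order $k$ are bounded by 1;

(c) $\|\rho-\tilde\rho\|_*\le\tau n^{-1/2}$ and $(1+|t|)|\phi_{\tilde\rho}(t)|\le\tau\exp(-|\sigma t|^\beta)$.

For such a triple put

$$m_0=1+\int\rho_0,\qquad m_1=m_0+\int\rho,\qquad f_0=\frac{f_*+\rho_0}{m_0},\qquad f_1=\frac{f_*+\rho_0+\rho}{m_1}.$$

LEMMA 2. *Fix $p\in(0,1)$. For all sufficiently small $\tau$, not depending on $n$, and every $\tau$-admissible triple, we have $m_0,m_1\in[1/2,2]$ and $f_0,f_1\in\mathcal F$. Put $p_0=p$ and $p_1=1-qm_1/m_0$. There are $g_0,g_1\in\mathcal G$ such that the laws $P_i$ of $Y$ under $(p_i,f_i,g_i)$ satisfy $n\chi^2(P_1,P_0)\le1$. If $\rho=\tilde\rho$, then $P_0=P_1$.*

PROOF. Constants in this proof do not depend on $\tau$ or $B$. The claims on $m_i$ and $f_i$ follow from (a) and (b).

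We first show that one can divide by $\phi_{f_*}$. For $t\ne0$,

$$\operatorname{Re}\{-it\phi_{f_*}(t)\}=\int_0^\infty(1-\cos tx)(-f_*'(x))dx>0.$$

So $H(t)=(1-it)\phi_{f_*}(t)$ has no real zero. Moreover $H-f_*(0)$ is the transform of $f_*+f_*'\in C_c^\infty(0,\infty)$. It follows that $1/H-1/f_*(0)$ is a Schwartz function. Define $Au$ by

$$\phi_{Au}=\phi_u/\phi_{f_*}=\phi_{u+u'}/H.$$

Then $f_**Au=u$ and $\int Au=\int u$, while $\|Au\|_W\le C\|u\|_*$ and $|\phi_{Au}(t)|\le C(1+|t|)|\phi_u(t)|$.

Next choose a density $G$ such that $W/C\le G\le CW$ and $\phi_G(t)$ is a positive multiple of $\exp(-|\sigma t|^\beta)$ for $|t|\ge1$. To obtain one, start from the convolution of the Cauchy and Fejér densities, whose transform is $e^{-|t|}(1-|t|)_+$. Add a small multiple of an even Schwartz function whose transform vanishes near zero and equals $\exp(-|\sigma t|^\beta)$ for $|t|\ge1$.

Let

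$$\nu_0=A\rho_0,\qquad \nu_1=A(\rho_0+\rho),\qquad \nu=A\tilde\rho+G\int(\rho-\tilde\rho).$$

All three have $W$-norm at most $C\tau$, and by (c)

$$\int\nu=m_1-m_0,\qquad \|\nu_1-\nu_0-\nu\|_W\le C\tau n^{-1/2},\qquad |\phi_\nu(t)|\le C\tau e^{-|\sigma t|^\beta}. \tag{3.2}$$

With $\delta_0$ the unit mass at zero, put $\mu_i=\delta_0+\nu_i$, so that $m_if_i=f_**\mu_i$. For small $\tau$ the series $\mu_i^{-1}=\delta_0+\sum_{j\ge1}(-\nu_i)^{*j}$ converges, and $\|\mu_i^{-1}-\delta_0\|_W\le C\tau$. Define

$$g_0=m_0\,\mu_0^{-1}*G,\qquad g_1=\frac{m_1}{p_1}\,\mu_1^{-1}*\Big(pG-\frac q{m_0}\nu\Big).$$

Both integrate to one, by the first relation in (3.2). Since $|m_i-1|+|p_1-p|\le C\tau$,

$$\|g_i-G\|_W\le C\tau,\qquad |\phi_{g_i}(t)-\phi_G(t)|\le C\tau e^{-|\sigma t|^\beta}. \tag{3.3}$$

For small $\tau$, the $g_i$ are therefore nonnegative and belong to $\mathcal G$.

By (1.1), the densities of $P_0$ and $P_1$ are

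$$f_**\Big(\frac q{m_0}\mu_0+pG\Big)\qquad\text{and}\qquad f_**\Big(\frac q{m_0}(\mu_1-\nu)+pG\Big).$$

The first is at least $p\,f_**G\ge W/C$. Their difference is $(q/m_0)f_**(\nu_1-\nu_0-\nu)$. It is bounded in modulus by $C\tau n^{-1/2}W$, and it vanishes if $\rho=\tilde\rho$. Hence $n\chi^2(P_1,P_0)\le C\tau^2\le1$. This completes the proof of Lemma 2.

From now on "admissible" refers to a fixed, sufficiently small $\tau$. We use Le Cam's two-point bound in the following form (Tsybakov (2009), Theorem 2.2). If $n\chi^2(P_1,P_0)\le1$ and the estimated quantity differs by $\Delta$ between the two models, then every estimator has MSE at least $\Delta^2/(16e)$ under one of them.

Define real functions $w$ and $\tilde w$ by

$$\phi_w(t)=M(t)(1-it)^{-k-2},\qquad \phi_{\tilde w}=\phi_w1_{[-T,T]}.$$

Then $w$ is $C^k$ and vanishes on $(-\infty,0]$. By (2.3) and Fourier inversion, for $0\le j\le k$,

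$$|w^{(j)}|\le1,\qquad |w^{(j)}-\tilde w^{(j)}|\le n^{-1/2},\qquad |\phi_{\tilde w}(t)|\le W(t)e^{-|\sigma t|^\beta}. \tag{3.4}$$

Inverting along $\operatorname{Im}z=sT$ and using (2.4) gives

$$|w^{(j)}(y)|\le\exp\{L(sy/\ell_n-\Phi(s))\},\qquad s>0. \tag{3.5}$$

Finally, for $u>0$,

$$\int_0^\infty e^{-uy}w^{(j)}(y)dy=u^j(1+u)^{-k-2}e^{-L\Phi(u/T)}. \tag{3.6}$$

LEMMA 3. *If $x_n/\ell_n\to c\in(0,\infty)$, then $\max_{0\le y\le x_n}|w^{(l)}(y)|\ge n^{-\omega(c)/2-o(1)}$.*

PROOF. Take $0<c_1<c_0<c_2<\min(c,c_\beta)$, and choose $s$ with $\Phi'(s)=c_0$. For $j=l$ and $u=sT$, the integral (3.6) equals $\exp\{-L\Phi(s)+o(L)\}$.

There is $s_1>s$ with $\Phi(s_1)-\Phi(s)>c_1(s_1-s)$. By (3.5) with $s_1$, the part of the integral over $[0,c_1\ell_n]$ is smaller than the whole by a power of $n$. The same is true of the part over $[c_2\ell_n,\infty)$, by (3.5) with some $s_2<s$ for which $\Phi(s)-\Phi(s_2)<c_2(s-s_2)$. Consequently

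$$\max_{c_1\ell_n\le y\le c_2\ell_n}|w^{(l)}(y)|\ge\exp\{-L(\Phi(s)-sc_1+o(1))\}.$$

As $c_1\uparrow c_0$, the quantity $\Phi(s)-sc_1$ tends to $\omega(c_0)$. Letting $c_0\uparrow\min(c,c_\beta)$ completes the proof of Lemma 3.

Let $\zeta$ be a smooth function with values in $[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$.

LEMMA 4. *Fix $\eta\in(0,1)$, and construct $w$ and $\tilde w$ with $(1+\eta)\sigma$ in place of $\sigma$. Let $\psi\ge0$ be a Schwartz function with*

$$|\phi_\psi(t)|\le C\exp(-|6\sigma t/\eta|^\beta). \tag{3.7}$$

*For $y\in\mathbb R$, $z\ge0$, $a>0$ and either choice of sign, put*

$$\rho_0=a\zeta\psi(\cdot-y),\qquad \rho=\pm a\psi(\cdot-y)w(\cdot-z),\qquad \tilde\rho=\pm a\psi(\cdot-y)\tilde w(\cdot-z). \tag{3.8}$$

*There is $a_0>0$, independent of $n,y,z$, such that every triple (3.8) with $a(1+y^2)\le a_0$ is admissible, and so is the sum of any two such triples.*

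PROOF. We have $\|\psi(\cdot-y)\|_*\le C(1+y^2)$. With (3.4), this gives (b) and the first part of (c). On $[1/2,\infty)$ we have $|\rho|\le\rho_0$. On $[0,1/2]$ the density $f_*$ is bounded below and $|\rho|\le Ca$. This gives (a).

For the second part of (c),

$$|\phi_{\tilde\rho}(t)|\le a\int|\phi_\psi(u)|\,|\phi_{\tilde w}(t-u)|du.$$

If $|u|\le\eta|t|/3$, then $(1+\eta)|t-u|\ge(1+\eta/3)|t|$. If $|u|>\eta|t|/3$, then $|\phi_\psi(u)|\le C\exp(-|2\sigma t|^\beta)$. Both factors have bounded integrals, so

$$|\phi_{\tilde\rho}(t)|\le Ca\exp\{-|(1+\eta/3)\sigma t|^\beta\}.$$

This suffices for small $a_0$. The same bounds, doubled, hold for a sum of two triples. This completes the proof of Lemma 4.

For fixed and known $p\in(0,1)$ let

$$R_n(x)=\inf_{\hat f}\ \sup_{f_X\in\mathcal F,\ g\in\mathcal G}E|\hat f-f_X^{(l)}(x)|^2,$$

where the infimum is over all estimators.

THEOREM 1. *Let $\beta>0$, $x_n\ge0$ and $x_n/\ell_n\to c\in[0,\infty)$. Then*

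$$R_n(x_n)=n^{-\min\{r,\ \omega(c)\}+o(1)}.$$

*If $\omega(c)>r$, then $R_n(x_n)\asymp n^{-r}$.*

PROOF. The upper bounds follow from (3.1), applied to $\hat u_n(x_n)/q$ with $\eta$ small, since $h_1/\ell_n\to0$ and $\omega$ is continuous.

The bound $R_n(x_n)\ge n^{-r}/C$ is the usual one for exact data. Take the $N(x_n,1)$ density conditioned on $[0,\infty)$. Add to it on $[0,\infty)$ a small multiple of $h^kV((\cdot-x_n)/h)$, where $0\le V\in C_c^\infty(\mathbb R)$ and $V^{(l)}(0)\ne0$, and normalize. The two densities have $\chi^2$ distance at most $1/n$, and their $l$-th derivatives at $x_n$ differ by at least $h^{k-l}/C$. Adding the same error to both does not increase the $\chi^2$ distance.

It remains to prove $R_n(x_n)\ge n^{-\omega(c)-o(1)}$ for $c>0$. Use the function $w$ of Lemma 4. Its scale is $(1+\eta)\ell_n$, so Lemma 3 gives $y_*\in[0,x_n]$ with

$$|w^{(l)}(y_*)|^2\ge n^{-\omega(c/(1+\eta))-o(1)}.$$

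Let $\psi_0$ be a real Schwartz function with compactly supported transform and $\psi_0(0)\neq0$. Let $P$ be the Taylor polynomial of degree $l$ of $1/\psi_0$ at zero, and put $\psi=(P\psi_0)^2$. Then (3.7) holds, $\psi(0)=1$, and $\psi^{(j)}(0)=0$ for $1\le j\le l$.

Take the triple (3.8) with $y=x_n$, $z=x_n-y_*$ and the plus sign. Add the triple in which $y$ and $z$ are both increased by $x_n+1$ and the sign is minus. In both use $a=a_0/\{1+(2x_n+1)^2\}=n^{-o(1)}$. For the sum we have $\int\rho=0$, so $m_1=m_0$ and $p_1=p_0=p$. The second summand of $\rho$ vanishes near $x_n$, and hence

$$f_1^{(l)}(x_n)-f_0^{(l)}(x_n)=a\,w^{(l)}(y_*)/m_0.$$

Apply Lemma 2 and the two-point bound, and let $\eta\downarrow0$. This completes the proof of Theorem 1.

*Remark* 2. At points $x=O(h)$ the error-free rate holds for every $\beta>0$. At a fixed $x>0$ there are three cases.

* If $\beta>1$, the error-free rate holds.
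* If $\beta=1$, the exponent is the smaller of $r$ and $(2/\pi)\arcsin e^{-\pi x/(2\sigma)}$.
* If $\beta<1$, then $f_X^{(l)}(x)$ is not identifiable.

To see the last claim, take $\beta<\beta'<1$. Every interval supports a smooth $V\ge0$, not identically zero, with $|\phi_V(t)|\le C\exp(-|t|^{\beta'})$ (Ingham (1934)). Choose one supported in $(0,2x)$ with $V^{(l)}(x)\ne0$. Then apply Lemma 2 with $\rho_0=aV(\cdot-2x)$ and $\rho=\tilde\rho=aV-\rho_0$, for small fixed $a$.

*Remark* 3. By (3.3), $|\phi_{g_i}(t)|\asymp\exp(-|\sigma t|^\beta)$ for $|t|\ge1$. The lower bounds thus use only errors that are supersmooth in the two-sided sense of Fan (1991). These errors have Cauchy-type tails and need not be symmetric. We make no claim about classes restricted by symmetry or by light error tails.

## 4. The case of unknown $p$

Now suppose only that $0\le p\le\bar p$, for a given $\bar p\in(0,1)$. If $\beta\ge1$, the function $v$ is real analytic and equals $f_Y$ on $(-\infty,0)$. So $v$, $qf_X$, $q$ and $f_X$ are all identified. Uniform rates require control of the mass of $f_X$ lying far from the boundary. Fix $\alpha,\lambda>0$.

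ASSUMPTION 3. $P(X>x)\le B\exp(-\lambda x^\alpha)$ for all $x\ge0$.

Let $S_n$ be the minimax MSE for $f_X^{(l)}(0)$ over $p\le\bar p$ and all $f_X,g$ satisfying Assumptions 1–3.

For $y>0$, let $\hat q_n$ be the point of $[1-\bar p,1]$ nearest to $n^{-1}\sum_j(\mathcal E1_{[0,y]})(Y_j)$. Our estimator is $\hat u_n(0)/\hat q_n$. It satisfies

$$\Big|\frac{\hat u_n(0)}{\hat q_n}-f_X^{(l)}(0)\Big|\le\frac{|\hat u_n(0)-qf_X^{(l)}(0)|+B|\hat q_n-q|}{1-\bar p}. \tag{4.1}$$

By Lemma 1, with $\eta$ small in (2.5), its MSE is at most

$$C\big\{n^{-r}+y\,n^{-\omega(y/\ell_n)}+P(X>y)^2\big\}. \tag{4.2}$$

The lower bound needs one more property of $w$. Recall $d_n$ from (1.2).

LEMMA 5. *Let $\beta\ge1$ and $\eta\in(0,1)$. Let $\psi$ be a fixed density with $\int_z^\infty\psi\le Ce^{-z}$ for $z\ge0$, and put $I(y)=\int\psi(x-y)w(x)dx$. For large $n$ there is $y_n$ with*

$$|y_n|\le(1+\eta)d_n,\qquad |I(y_n)|\ge\exp\{-3(\log d_n)^2\}.$$

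PROOF. Write $d=d_n$ and $u=(\log d)^2/d$. We have $L\Phi(u/T)\le(1+o(1))ud$. For $\beta>1$ this follows from $\Phi(s)\le c_\beta s$. For $\beta=1$ it follows from (2.2) and $\log(T/u)\sim\log\log n$. By (3.6) and Fubini's theorem,

$$\int e^{-uy}I(y)dy=(1+u)^{-k-2}e^{-L\Phi(u/T)}\int e^{uz}\psi(z)dz\ \ge\ e^{-(1+o(1))ud}. \tag{4.3}$$

We have $|I|\le1$, and $|I(y)|\le Ce^y$ for $y<0$. So the region $y>(1+\eta)d$ contributes at most $u^{-1}e^{-(1+\eta)ud}$ to the integral, and the region $y<-d$ at most $Ce^{-d/2}$. Both are negligible in (4.3). The remaining part is at most $3de^{ud}\max_{-d\le y\le(1+\eta)d}|I(y)|$. Since $ud=(\log d)^2$, this completes the proof of Lemma 5.

THEOREM 2.

(i) *If $1/\alpha+1/\beta<1$, then $S_n\asymp n^{-r}$.*

(ii) *If $1/\alpha+1/\beta>1$ and $\beta\ge1$, then*

$$\log S_n=-(2\lambda+o(1))\,d_n^\alpha .$$

*In particular, $S_n$ tends to zero more slowly than every power of $n$.*

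(iii) *If $1/\alpha+1/\beta=1$, put $\kappa=\lambda\sigma^\alpha$ and $\theta(\kappa)=\max_{c\ge0}\min\{\omega(c),\kappa c^\alpha\}$. Then*

$$S_n\le n^{-\min\{r,\ \theta(\kappa)\}+o(1)}.$$

*If $\theta(\kappa)>r$, which holds for large $\kappa$, then $S_n\asymp n^{-r}$. As $\kappa\to0$ we have $\theta(\kappa)\sim\kappa c_\beta^\alpha$. For every $\delta>0$ there is $\kappa_0>0$ such that, for each $\kappa\le\kappa_0$ and all large $n$,*

$$S_n\ge n^{-(1+\delta)\theta(\kappa)}.$$

(iv) *If $\beta<1$, then $f_X^{(l)}(0)$ is not identifiable, and $\inf_nS_n>0$.*

PROOF. The bound $S_n\ge n^{-r}/C$ follows as in Theorem 1, with $f_*$ in place of the normal density. The properties of $\theta$ follow from those of $\omega$ listed after (2.1).

*Upper bounds.* We use (4.2). In case (i), take $y=c\ell_n$ with $c>0$ so small that $\omega(c)>r$. Then $y^\alpha/\log n\to\infty$, and the last two terms are $o(n^{-r})$.

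In case (iii), $\ell_n^\alpha=\sigma^\alpha L$. With $y=c\ell_n$ the last term is $O(n^{-\kappa c^\alpha})$, and we optimize over $c$.

In case (ii), take $y=(1-\delta)d_n$ with $0<\delta<1$, and note that $d_n^\alpha=o(\log n)$. If $\beta>1$, the first two terms are polynomially small. If $\beta=1$, (2.2) gives

$$\omega(y/\ell_n)\log n\ge(2/\pi)(\log n)^\delta,$$

which exceeds every power of $d_n$. In both cases $S_n\le C\exp(-2\lambda y^\alpha)$. Let $\delta\downarrow0$.

*Lower bounds in* (ii) *and* (iii). We use the following fact (Gel'fand and Shilov (1968), Chapter IV, Section 8). If $\alpha',\beta'>1$ and $1/\alpha'+1/\beta'=1$, there are $\gamma>0$ and a nonzero Schwartz function $\psi_0$ with

$$|\psi_0(x)|\le Ce^{-\gamma|x|^{\alpha'}},\qquad|\phi_{\psi_0}(t)|\le Ce^{-\gamma|t|^{\beta'}}.$$

After replacing $\psi_0$ by a multiple of $|\psi_0|^2$ and decreasing $\gamma$, we may take it to be a density.

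Fix $\eta\in(0,1)$. We want a density $\psi$ that satisfies (3.7) and

$$\int_z^\infty\psi\le C\exp\{-\lambda(3z/\eta)^\alpha\},\qquad z\ge0. \tag{4.4}$$

In case (ii), choose $1/\alpha'$ strictly between $1-1/\beta$ and $\min(1,1/\alpha)$. Then $\alpha'>\alpha$ and $\beta'>\beta$, so $\psi=\psi_0$ will do. In case (iii), take $\alpha'=\alpha$, $\beta'=\beta$ and

$$\psi(x)=(D\sigma)^{-1}\psi_0(x/(D\sigma)),\qquad D=6\gamma^{-1/\beta}/\eta.$$

Then (3.7) holds, and (4.4) holds provided that

$$\kappa\le\gamma\{\eta/(3D)\}^\alpha. \tag{4.5}$$

In both cases $\psi$ meets the condition of Lemma 5, because $\alpha'>1$.

Take $w$ as in Lemma 4. For this $w$, Lemma 5 holds with $d'=(1+\eta)d_n$ in place of $d_n$. Use the triple (3.8) with the plus sign, $y=y_n$, $z=0$ and

$$a=\exp\{-\lambda((1+2\eta)d')^\alpha\}.$$

It is admissible for large $n$, because $a(1+y_n^2)\to0$. We apply Lemma 2 with $p=\bar p/2$, so that $p_0,p_1\in(0,\bar p)$.

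To check Assumption 3, note that $0\le\rho_0\le a\psi(\cdot-y_n)$ and $|\rho|\le a\psi(\cdot-y_n)$. If $0\le x\le(1+2\eta)d'$, then

$$a\int_{x-y_n}^\infty\psi\le a\le e^{-\lambda x^\alpha}.$$

If $x>(1+2\eta)d'$, then $x-y_n\ge\eta x/3$, and (4.4) bounds the same quantity by $Cae^{-\lambda x^\alpha}$. As $f_*$ is supported on $[0,1]$, we get $\int_x^\infty f_i\le2(e^\lambda+2)e^{-\lambda x^\alpha}$ for large $n$, as required.

Now $f_i^{(l)}(0)=f_*^{(l)}(0)/m_i$, where $f_*^{(l)}(0)\neq0$, and $m_1-m_0=aI(y_n)$. The two-point bound gives $S_n\ge a^2I(y_n)^2/C$. Therefore

$$\log S_n\ge-(2\lambda+o(1))\{(1+2\eta)(1+\eta)d_n\}^\alpha. \tag{4.6}$$

In case (ii), let $\eta\downarrow0$. In case (iii) we have $2\lambda d_n^\alpha=\kappa c_\beta^\alpha\log n$. Choose $\eta$ with $\{(1+2\eta)(1+\eta)\}^\alpha<1+\delta$. The claim then follows from (4.5), (4.6) and $\theta(\kappa)\sim\kappa c_\beta^\alpha$.

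*Case* (iv). Take $\rho_0=0$ and $\rho=\tilde\rho=aV$, where $V$ is a function as in Remark 2, supported in $(0,1)$, and $a$ is small and fixed. Lemma 2 with $p=\bar p/2$ gives $P_0=P_1$, while $m_1\ne m_0$. This completes the proof of Theorem 2.

*Remark* 4. The two densities in this lower bound have exactly the same value of $qf_X^{(l)}(0)$. They differ by a small amount of mass that can be ascribed either to the exact observations or to the contaminated ones. This is why the tail of $f_X$ governs the risk at the origin. In case (iii) we have not determined the exponent for every $\kappa$. The next section does so for the limiting critical case, in which $\beta=1$ and the support is bounded.

## 5. The case of bounded support

Transects often have a fixed width. Replace Assumption 3 by the condition that $f_X$ vanishes on $[b,\infty)$, where $b>0$ is known. Let $S_n(b)$ be the resulting minimax MSE for $f_X^{(l)}(0)$, again with $p\le\bar p$ and $g\in\mathcal G$ unknown.

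For $\beta>1$, (4.2) with $y=b$ gives the error-free rate. For $\beta<1$, identifiability fails as in Theorem 2(iv). For $\beta=1$ the answer involves

$$\omega_*(b)=\frac2\pi\arcsin\frac1{\cosh(\pi b/(4\sigma))}.$$

THEOREM 3. *If $\beta=1$, then*

$$S_n(b)=n^{-\min\{r,\ \omega_*(b)\}+o(1)}.$$

*If $\omega_*(b)>r$, then $S_n(b)\asymp n^{-r}$.*

PROOF. For a bounded open interval $I$ with centre $x_I$ and length $|I|$, put

$$\xi_I(z)=\frac{\cosh(\pi(z-x_I)/(2\sigma))}{\cosh(\pi|I|/(4\sigma))},\qquad \omega_I(z)=\frac2\pi\operatorname{Re}\arcsin\xi_I(z).$$

On the strip $|\operatorname{Im}z|\le\sigma$ we have $\operatorname{Re}\xi_I\ge0$, with equality on the edges. Also $\xi_I\in[1,\infty)$ exactly on $\mathbb R\setminus I$. So $\omega_I$ is bounded and continuous on the strip, and harmonic in its interior off $\mathbb R\setminus I$. It equals 0 on the edges and 1 on $\mathbb R\setminus I$. Its minimum on $I$ is $\omega_I(x_I)=\omega_*(|I|)$.

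*Upper bound.* Let $Q$ minimize $\|\mathcal M^*Q\|$ among real $L^2$ functions equal to 1 on $[0,b]$, and let $\Delta$ be the minimum. Replace $\mathcal E1_{[0,y]}$ by $Q$ in the definition of $\hat q_n$. Lemma 1 and (4.1) give $S_n(b)\le C(n^{-r}+\Delta^2)$.

By minimality, $u=\mathcal M\mathcal M^*Q$ vanishes outside $[0,b]$, and so $\Delta^2=\int Qu=\int_0^bu$. Write $u=u_1+u_2$ with $\phi_{u_1}=\phi_u1_{[-T,T]}$. Then $u_1$ is entire, and (2.3) gives

$$\|u_2\|\le n^{-1/2}\Delta,\qquad\|u_1(\cdot+iy)\|\le\Delta\quad(|y|\le\sigma).$$

Fix a positive integer $m$, and put $d=b/m$, $I=(-d,b)$ and $V(z)=\int_0^du_1(z+s)ds$. On the strip, $|V|\le\sqrt d\,\Delta$. On $\mathbb R\setminus I$ we have $|V|\le\sqrt d\,\Delta n^{-1/2}$, because $u_1=-u_2$ outside $[0,b]$. The maximum principle for subharmonic functions bounded above, applied to $\log|V|+L\omega_I$, yields $|V|\le\sqrt d\,\Delta n^{-\omega_I/2}$. Hence

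$$\Delta^2=\sum_{j=0}^{m-1}V(jd)+\int_0^bu_2\le\Delta\big\{m\sqrt d\,n^{-\omega_*(b+d)/2}+\sqrt b\,n^{-1/2}\big\}.$$

Since $m$ is arbitrary, $\Delta^2\le n^{-\omega_*(b)+o(1)}$.

*Lower bound.* Take $f_*$ positive exactly on $[0,b)$. The bound $n^{-r}/C$ holds as before. Fix $0<\eta<b/2$, let $I=(\eta,b-\eta)$ and $\Lambda=2L/\pi$, and define

$$U(z)=n^{-1/2}\cosh\{\Lambda\arccos\xi_I(z)\}.$$

The function $\cosh(\Lambda\arccos\xi)$ is analytic off $(-\infty,-1]$, since $\arccos$ only changes sign across $[1,\infty)$. So $U$ is analytic on the closed strip and real on $\mathbb R$. It has three properties.

1. On the strip, $|U|\le1$, because $0\le\operatorname{Re}\arccos\xi_I\le\pi/2$. On the edges $\xi_I$ is purely imaginary, and $|U'|\le\Lambda|\xi_I'|$.
2. On $\mathbb R\setminus I$, $U=n^{-1/2}\cos(\Lambda\operatorname{arccosh}\xi_I)$. Hence $|U|\le n^{-1/2}$ and $|U'|\le n^{-1/2}\Lambda^2|\xi_I'|$ there.
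3. On $I$, $U\ge\frac12n^{-\omega_I/2}$.

Choose $\chi\in C_c^\infty(0,b)$ with $0\le\chi\le1$ and $\chi=1$ on $I$, and set

$$\rho_0=0,\qquad\tilde\rho(z)=L^{-3}e^{-z^2}U(z),\qquad\rho=\chi\tilde\rho .$$

By property 1 and Cauchy's estimates, $\rho$ and its first $k$ derivatives are $O(L^{-3})$. As $f_*$ is bounded below on the support of $\chi$, conditions (a) and (b) hold for large $n$. Property 2 gives $\|\rho-\tilde\rho\|_*\le CL^{-1}n^{-1/2}$. Moving the Fourier integrals of $\tilde\rho$ and $\tilde\rho'$ to an edge of the strip gives

$$(1+|t|)|\phi_{\tilde\rho}(t)|\le CL^{-2}e^{-\sigma|t|}.$$

So the triple is admissible for large $n$.

By properties 2 and 3, and the continuity of $\omega_I$ at $x_I$,

$$m_1-m_0=\int\rho\ge n^{-\omega_*(b-2\eta)/2-o(1)}.$$

Again $f_i^{(l)}(0)=f_*^{(l)}(0)/m_i$. Apply Lemma 2 with $p=\bar p/2$ and the two-point bound, and let $\eta\downarrow0$. This completes the proof of Theorem 3.

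## 6. Examples

We take $k=2$ and $l=0$, so that the error-free MSE is of order $n^{-4/5}$.

*Example* 1. Suppose that $|\phi_g(t)|\le B\exp(-s_0^2t^2/2)$. This covers every contamination containing an independent normal component with standard deviation at least $s_0$. Here $\beta=2$, $\sigma=s_0/\sqrt2$ and $d_n=(2/\pi)s_0\sqrt{\log n}$.

If $p$ is known, the rate $n^{-4/5}$ is attained at every fixed $x\ge0$. If $p$ is unknown and the tail bound is exponential ($\alpha=1$), then

$$S_n=\exp\big\{-(4/\pi+o(1))\lambda s_0\sqrt{\log n}\big\}.$$

Thus ignorance of the single number $p$ removes every polynomial rate.

A tail bound of half-normal type, $B\exp\{-x^2/(2s_1^2)\}$, lies on the critical line, with $\kappa=s_0^2/(4s_1^2)$. The rate is $n^{-4/5}$ when $s_0/s_1$ is large. As $s_0/s_1\to0$, the lower and upper limits of $-\log S_n/\log n$ are both asymptotic to $\{2s_0/(\pi s_1)\}^2$. A larger guaranteed noise scale helps here, because it separates the contaminated values from the exact ones.

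*Example* 2. Suppose that $|\phi_g(t)|\le Be^{-\sigma|t|}$. For suitable $\sigma$ this covers Cauchy, logistic and Student errors.

If $p$ is known, the rate $n^{-4/5}$ holds for

$$x<-\frac{2\sigma}{\pi}\log\sin\frac{2\pi}5\approx0.032\,\sigma,$$

and it is unattainable beyond that threshold. If $p$ is unknown and the tail bound is exponential, then

$$S_n=(\log n)^{-4\lambda\sigma/\pi+o(1)}.$$

If $p$ is unknown and the support lies in $[0,b]$, the rate $n^{-4/5}$ holds at the origin for

$$b<\frac{4\sigma}\pi\operatorname{arccosh}\frac1{\sin(2\pi/5)}\approx0.407\,\sigma .$$

Beyond that threshold the minimax MSE is $n^{-\omega_*(b)+o(1)}$, which is slower by a power of $n$.
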